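# Delayed Labels as Exploration: Tight Regret Bounds for Greedy Selection of Fair Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that select among classifiers online usually explore on purpose, and delays in the true labels are counted as a cost. We study the greedy policy and ask how much exploration the delays themselves supply. For selection by accuracy, we determine the worst-case regret of greedy, up to logarithmic factors, for every IID delay law with nonincreasing probabilities. With $N$ classifiers, $T$ rounds and geometric delays of mean $L\ge1$, it is $\min\{T,\,N(\sqrt L+T/\sqrt L)\}$. Delays as long as the horizon thus take greedy from linear regret to the optimal $\sqrt T$ rate, whereas no constant delay gets below $T^{2/3}$.

With a demographic-parity penalty, greedy has linear worst-case regret under every delay law if it updates its fairness estimates immediately. If it waits for the label, it learns again. When the best classifier is exactly fair, the tight regret exponent is then set by the exit time of planar Brownian motion from a wedge. At the best delay, this exponent takes every value in $(1/2,5/8)$.

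## 1 Introduction

An organization with several pretrained classifiers must often choose among them while using them on real cases. Kher et al. (2026) model this as a multi-armed bandit whose utility is accuracy minus a multiple of the demographic-parity (DP) gap. A prediction is visible at once, but the true label can arrive much later. They propose and analyze Thompson sampling for this problem.

One of their experiments points in another direction. On a toxicity dataset with geometric delays of mean at least 100, the purely greedy baseline beats Thompson sampling at most fairness weights (their Appendix B.5). They remark that the delays may be forcing greedy to explore, and do not analyze the effect. Without delays, greedy has linear regret. Can a delay repair it, and how well?

As an example, suppose a lender sends each application to the model with the best record so far and learns repayment outcomes at scattered later dates. A model that is dropped after a bad start still has cases outstanding. Its record keeps changing, and it may take the lead again. The question is whether such comebacks are frequent enough to replace deliberate exploration.

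We show that they are, provided the delays are long and spread out. Our contributions are as follows.

- **Accuracy.** We find the worst-case regret of greedy for every monotone delay law, up to logarithms and including the dependence on $N$. The best laws give $\tilde\Theta(N\sqrt T)$, while every constant delay gives $\Omega(T^{2/3})$ (Theorems 5.1 and 5.2).
- **Fairness.** We find the tight rate when fairness updates wait for the label. At the best delay it is $\sqrt T$ if the optimal arm has a nonzero DP gap. If the gap is zero, it is $T^{3/4-\pi/(4\pi+4\alpha)}$ for an explicit angle $\alpha$ (Theorem 5.3).
- **Immediate updates.** We show that using predictions as soon as they are seen causes linear regret, for every positive fairness weight and every delay law (Theorem 5.4).

## 2 Related Work

Our question connects work on greedy policies with work on delayed feedback. To our knowledge, the regret of greedy has not previously been determined as a function of the delay law.

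**Greedy Bandit Algorithms.** Banihashem et al. (2023) prove general learning failures for greedy, even with a warm start. Zhou et al. (2026) give finite-horizon regret envelopes for regularized greedy. Known positive results rely on diverse contexts (Kannan et al., 2018; Bastani et al., 2021) or on many near-optimal arms (Bayati et al., 2020; Jedor et al., 2021). Our accuracy bound makes no assumption on the arms.

**Delayed and Withheld Feedback.** Joulani et al. (2013), Lancewicki et al. (2021), Wu and Wager (2022) and Kher et al. (2026) bound the cost of delay for algorithms that already explore.

The closest result to ours is that of Immorlica et al. (2020). They make myopic agents explore by showing each a subhistory chosen through a multi-level network. For means in $[1/3,2/3]$ they obtain $\tilde O(\sqrt T)$ regret, with a factor exponential in the number of arms. We show that one public record with IID delays suffices, for all means and with linear dependence on $N$, and we prove matching lower bounds. Their behavioral model is broader: it allows biased estimates and deterministic tie-breaking. They also obtain gap-dependent bounds.

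**Persistence Probabilities.** We use the exit-time asymptotics of Brownian motion in a wedge (Spitzer, 1958; Bañuelos and Smits, 1997) and the strong approximation of Komlós et al. (1975). The technique of combining strong approximation with a Cameron–Martin shift of the barrier is taken from Aurzada and Dereich (2013).

## 3 Problem Statement

We use the model of Kher et al. (2026) with equal query costs. There are $N\ge2$ arms and $T\ge2$ rounds. Cases $(X_t,S_t,Y_t)$ are IID, with a binary subgroup $S$ and a binary label $Y$. Let $\pi_s=\mathbb P(S=s)$ and $\pi_{\min}=\min_s\pi_s>0$.

Arm $a$ predicts $Z_a=\hat y_a(X)\in\{0,1\}$, with correctness $H_a=\mathbf 1\{Z_a=Y\}$. We call $(S,Z_a,H_a)$ its *outcome* and write $P_a$ for the law of the outcome. For a weight $\lambda\in[0,\infty)$, define
$$
\rho_a=\mathbb E H_a,\qquad \mu_{a,s}=\mathbb E[Z_a\mid S=s],\qquad g_a=|\mu_{a,0}-\mu_{a,1}|,\qquad U_a=\rho_a-\lambda g_a .
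$$
The subscript $*$ refers to a fixed arm $a^*$ of largest utility. The learner selects $A_t$ in round $t$, and its regret is $R_\lambda(T)=\sum_{t\le T}(U_*-U_{A_t})$.

The label $Y_t$ arrives at the end of round $t+L_t$. The delays $L_t\in\{0,1,\dots,\infty\}$ are IID and independent of the cases and of the learner's randomization. We call their law *monotone* if $\mathbb P(L_t=0)>0$ and $\mathbb P(L_t=j)$ is nonincreasing over finite $j$. This includes geometric, uniform and many heavy-tailed laws, and it allows labels to be lost.

Let $F(j)=\mathbb P(L_t<j)$ for integers $j\ge0$, and interpolate linearly. Define $t_0\ge1$ and $m_0$ by
$$
t_0F(t_0)=1,\qquad m_0=\max\Big\{1,\ \frac{t_0F(T)}{N}\Big\}. \tag{1}
$$
The first label arrives after about $t_0$ rounds, and we call these rounds the *opening*. An arm that is selected only in its share of the opening eventually receives about $m_0$ labels.

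## 4 Technical Approach: Greedy Selection

**Algorithm 1 (Greedy selection with deferred updates).** Give each $\rho_a$ and $\mu_{a,s}$ a $\mathrm{Beta}(1,1)$ prior. In each round:

1. Compute each arm's *index* $\bar\rho_a-\lambda|\bar\mu_{a,0}-\bar\mu_{a,1}|$ from the posterior means.
2. Select an arm of largest index, breaking ties uniformly at random. Store the subgroup and the prediction.
3. For each label that arrives, update both the accuracy posterior and the subgroup posterior of the arm that handled that case.

The baseline of Kher et al. updates the subgroup posterior already in step 2. We call that version *immediate greedy*. The two versions coincide at $\lambda=0$.

**Why spread-out delays help.** The following heuristic guides the proofs. Take two arms and delays uniform on $\{0,\dots,T-1\}$. The opening gives each arm about $\sqrt T$ cases, enough to resolve a gap of order $T^{-1/4}$. This alone suggests regret $T^{3/4}$.

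However, the labels of a dropped arm arrive about $\sqrt T$ rounds apart. If the arm leads after one of them, it gains about $\sqrt T$ new selections. To be lost, it must therefore trail after nearly every label. A random walk of length $\sqrt T$ stays negative with probability of order $T^{-1/4}$, which reduces $T^{3/4}$ to $\sqrt T$.

## 5 Theoretical Results

**Theorem 5.1 (Regret of Greedy under Delayed Labels).** *Let $\lambda=0$. There are universal constants $c,C>0$ such that, for every monotone delay law,*
$$
c\,\frac{T}{m_0}\ \le\ \sup_{\rho\in[0,1]^N}\mathbb E[R_0(T)]\ \le\ C\,\frac{T}{m_0}\log^6T .
$$

Concentration on $m_0$ samples alone would give $T/\sqrt{m_0}$. The comebacks supply a second factor $m_0^{-1/2}$.

We always have $t_0F(T)\le\sqrt T$, and geometric delays of mean $T$ attain this order. The best monotone laws therefore give $\tilde\Theta(\min\{T,N\sqrt T\})$. For fixed $N$, this matches up to logarithms the $\Omega(\sqrt{NT})$ lower bound that holds for all policies, even without delays (Auer et al., 2002).

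*Proof sketch* (full proofs in Appendices A and B.1). While the optimal arm is overestimated, so is the selected arm, and this can last only a limited number of rounds. A long optimistic stretch in the optimal arm's record must therefore pass quickly. That is possible only if the arm has been selected many times. An arm with few selections thus has a record with no such stretch, which is a persistence event.

Long delays are not enough unless they are also spread out.

**Theorem 5.2 (Constant Delays).** *Let $\lambda=0$ and $N=2$. For every constant delay, $\sup_\rho\mathbb E[R_0(T)]\ge cT^{2/3}$, where $c>0$ is universal.*

We now add fairness. Say that $P_*$ has *full support* if all eight outcomes have positive probability. In that case put
$$
\xi=H_*-\rho_*,\qquad \zeta_s=\frac{\mathbf 1\{S=s\}}{\pi_s}(Z_*-\mu_{*,s}),\qquad \zeta=\zeta_0-\zeta_1,
$$
$$
\alpha=\begin{cases}\arccos\operatorname{Corr}(\xi+\lambda\zeta,\ \xi-\lambda\zeta)&\text{if } g_*=0,\\ 0&\text{if } g_*>0,\end{cases}
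\qquad p=\frac{\pi}{2(\pi+\alpha)} . \tag{2}
$$
Full support makes $\xi$ and $\zeta$ linearly independent, so $\alpha<\pi$ and $p\in(1/4,1/2]$.

**Theorem 5.3 (Regret of Greedy with Fairness).** *Consider Algorithm 1 with any $\lambda\ge0$ and any monotone delay law.*

*(a) On every instance, $\mathbb E[R_\lambda(T)]\le C\,Tm_0^{-1/2}\log^6T$, where $C$ depends only on $\lambda$ and $\pi_{\min}$.*

*(b) If $P_*$ has full support, then whatever the other arms are,*
$$
\mathbb E[R_\lambda(T)]\le C\,T\,m_0^{-1/2-p}\log^6T,
$$
*where $C$ depends only on $\lambda$ and $P_*$.*

*(c) If also $U_*>1/2$, then for all large $T$ there are $N-1$ suboptimal arms for which*
$$
\mathbb E[R_\lambda(T)]\ge c\,T\,m_0^{-1/2-p}\log^{-38}T .
$$
*Here $c>0$ and the threshold on $T$ depend only on $\lambda$, $P_*$ and $N$.*

*Proof sketch* (full proofs in Appendices A and B.3). When $g_*=0$, an estimation error of either sign increases the estimated DP gap. The optimal arm is then overestimated only while the planar walk with steps $(\xi,\zeta)$ lies in a wedge. After standardization, that wedge has opening $\pi-\alpha$. The walk avoids it for $m$ steps with probability of order $m^{-p}$, so comebacks are rarer.

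Finally, the fairness updates must be deferred.

**Theorem 5.4 (Immediate Fairness Updates).** *For every $\lambda>0$ there are a two-arm instance and $c_\lambda>0$ such that immediate greedy has $\mathbb E[R_\lambda(T)]\ge c_\lambda T$ for every delay law and every $T\ge2$.*

## 6 Examples

Theorem 5.1 gives the following rates, up to logarithms and capped at $T$.

| Delay law | Order of $t_0$ | Worst-case regret |
|---|---|---|
| Immediate with probability $q$, otherwise lost | $1/q$ | $T$ |
| Geometric, or uniform starting at 0, with mean $L\ge1$ | $\sqrt L$ | $N(\sqrt L+T/\sqrt L)$ |
| $F(j)=\min\{1,(j/T)^\gamma\}$ with $0<\gamma\le1$ | $T^{\gamma/(1+\gamma)}$ | $NT^{1/(1+\gamma)}$ |

The first row shows that scarce labels do not help by themselves.

For fairness, let $S$, $Z_*$ and $H_*$ be independent with means $1/2$, $1/2$ and $4/5$. Then $g_*=0$, $\operatorname{Var}\xi=4/25$, $\operatorname{Var}\zeta=1$, and $\alpha=2\arctan(5\lambda/2)$. With fixed $N$ and geometric delays of mean $T$, the regret against the worst competitors is
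$$
\tilde\Theta\Big(T^{\frac34-\frac{\pi}{4(\pi+\alpha)}}\Big).
$$
As $\lambda$ runs over $(0,\infty)$, the exponent runs over $(1/2,5/8)$. It equals $7/12$ at $\lambda=2/5$.

## 7 Discussion and Conclusion

Random delays can replace deliberate exploration at no polynomial cost in $T$. Under a parity penalty this requires holding back information that is already available, and exactly fair classifiers are harder for greedy to find.

The results have several **limitations**. They need equal costs, random tie-breaking, and delays that are independent of the cases. The logarithmic powers are not optimized. We ran no experiments, and the bounds do not predict the numerical ranking observed by Kher et al.

Two questions remain for **future work**. The constant in Theorem 5.3(b) depends on $P_*$. Uniformly over all outcome laws we prove only $\tilde O(T^{3/4})$ at the best delay, and we do not know whether $\tilde O(T^{5/8})$ holds. We also do not know whether a non-monotone law can improve $N\sqrt T$ to $\sqrt{NT}$.

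## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- F. Aurzada, S. Dereich (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1008.0485.
- K. Banihashem, M. Hajiaghayi, S. Shin, A. Slivkins (2023). Bandit social learning under myopic behavior. *NeurIPS*. arXiv:2302.07425.
- R. Bañuelos, R. Smits (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108.
- H. Bastani, M. Bayati, K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- M. Bayati, N. Hamidi, R. Johari, K. Khosravi (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
- N. Immorlica, J. Mao, A. Slivkins, Z. S. Wu (2020). Incentivizing exploration with selective data disclosure. *EC*. arXiv:1811.06026, version of March 2026.
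- M. Jedor, J. Louëdec, V. Perchet (2021). Be greedy in multi-armed bandits. arXiv:2101.01086.
- P. Joulani, A. György, C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- S. Kher, H. Do, J. Zhong, P. Smyth (2026). Bayesian learning to select fair classifiers. arXiv:2610.20514.
- J. Komlós, P. Major, G. Tusnády (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.
- F. Spitzer (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87.
- H. Wu, S. Wager (2022). Thompson sampling with unrestricted delays. *EC*.
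- K. Zhou, M. L. Li, K. Wang (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

## A Regret Bound Proofs for Greedy Selection

The upper bounds share one proof, in three parts:

1. We relate the labels an arm has received to the number of times it was selected (A.1).
2. We reduce the regret to a persistence estimate for the optimal arm (A.2).
3. We prove that estimate by comparison with Brownian motion (A.3).

Throughout, $\ell=5\log T$. Constants $c,C$ may change from line to line and depend only on what the theorem being proved allows.

### A.1 Preliminaries

**Tapes.** Algorithm 1 does not use an outcome before its label arrives, and delays are independent of outcomes. We may therefore draw each outcome on arrival, ordering simultaneous arrivals by selection time. Each arm $a$ then reads from an IID tape with law $P_a$. The tapes, the delays and the tie-breaking variables are mutually independent.

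Let $W_a(i)$ be the index computed from the first $i$ entries of tape $a$. Let $K_a(t)$ and $M_a(t)$ count the selections and the arrived labels of arm $a$ before round $t$. Its index in round $t$ is $W_a(M_a(t))$.

**Concavity.** For a monotone law, $F$ is concave with $F(0)=0$. Hence $F(x)/x$ is nonincreasing, $F(x+y)-F(x)\le F(y)$, and $\sum_{j\le k}F(j)\ge kF(k)/2$. Comparison with $t_0$ shows that
$$
xF(x)\text{ lies between }x/t_0\text{ and }(x/t_0)^2\quad\text{for all }x>0. \tag{3}
$$

**The opening.** Let $\tau=\min_u(u+L_u)$. In rounds $u\le\tau$ all indices equal $1/2$. We may thus take $A_u=I_u$ in these rounds, where $I_1,I_2,\dots$ are IID uniform arms. By (3), for integers $k$,
$$
\mathbb P(\tau\le k)\le\min\{1,kF(k)\}\le\frac{k}{t_0},\qquad
\mathbb P(\tau>k)=\prod_{j\le k}(1-F(j))\le e^{-k/(2t_0)}\ \text{ if }k\ge t_0. \tag{4}
$$

**Lemma A.1 (Good event).** *Let $N\le T$. There is $\beta=C\sqrt\ell\ge(1+\lambda)\sqrt\ell$ such that the following hold on an event $\mathcal G$ of probability at least $1-CT^{-2}$, for all $a$, $0\le i\le T$ and $1\le t'\le t\le T$:*
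$$|W_a(i)-U_a|\le\beta/\sqrt{i+1}, \tag{5}$$
$$M_a(t)-M_a(t')\le2K_a(t)F(t-t')+\ell, \tag{6}$$
$$M_a(t)+\ell\ge\tfrac12K_a(t')F(t-t'+1), \tag{7}$$
$$M_a(t)+\ell\ge\tfrac14K_a(t)F(K_a(t)). \tag{8}$$

*Proof.* Define $\xi$ and $\zeta_s$ for arm $a$ as in Section 5. Let $\Sigma_i[\cdot]$ denote a sum over the first $i$ tape entries, of which $i_s$ belong to subgroup $s$. The posterior means satisfy
$$
\begin{aligned}
i(\bar\rho-\rho_a)&=\Sigma_i[\xi]+1-2\bar\rho,\\
\pi_si(\bar\mu_s-\mu_{a,s})&=\pi_s\Sigma_i[\zeta_s]+1-2\bar\mu_s-(i_s-\pi_si)(\bar\mu_s-\mu_{a,s}).
\end{aligned} \tag{9}
$$
By Hoeffding's inequality and a union bound, $|\Sigma_i[\xi]|$, $|\pi_s\Sigma_i[\zeta_s]|$ and $|i_s-\pi_si|$ are all at most $\sqrt{\ell i}$ with the required probability. This gives (5). At $\lambda=0$ only the first identity is needed.

Next fix $a,t',t$. Condition on the tapes and the tie-breaking variables, and reveal $L_1,L_2,\dots$ in order. The arm $A_u$ is determined before $L_u$ is revealed. So $M=M_a(t)-M_a(t')$ is a sum of indicators whose conditional means add up to
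$$
\nu=\sum_{u<t}\mathbf 1\{A_u=a\}\big[F(t-u)-F((t'-u)_+)\big].
$$
Both $e^{M-(e-1)\nu}$ and $e^{-M+(1-1/e)\nu}$ have mean at most one. Hence $\nu/2-\ell\le M\le2\nu+\ell$, except with probability $2T^{-5}$. Take a union bound over $a,t',t$.

Each bracket is at most $F(t-t')$, which gives (6). For $M_a(t)$ itself, $\nu=\sum_{u<t}\mathbf 1\{A_u=a\}F(t-u)$. This is at least $K_a(t')F(t-t'+1)$, and also at least $\sum_{j\le K_a(t)}F(j)$. These give (7) and (8). ∎

### A.2 Upper Bounds (Theorems 5.1 and 5.3(a,b))

We use two functions of the optimal arm's tape. Its *deficit* is
$$
D_m=\max_{m-1\le i\le T}(U_*-W_*(i))_+ .
$$
Its *optimism* $O_m$ is the largest value of $r\epsilon$ such that $W_*(i)\ge U_*+\epsilon$ on some $r\ge2\ell$ consecutive integers in $[1,m-2]$, with $\epsilon>0$. We set $O_m=0$ if there is no such stretch.

In the next lemma and the rest of this subsection, take $p=1/2$ for Theorem 5.1, $p=0$ for Theorem 5.3(a), and $p$ as in (2) for Theorem 5.3(b).

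**Lemma A.2 (Persistence).** *For integers $1\le m\le T$ and reals $y\ge1$,*
$$
\mathbb E\big[D_m\mathbf 1\{O_m\le y\}\big]\le C\ell^{5/2}\,y^{2p}\,m^{-1/2-p}.
$$

The lemma is proved in A.3. Since $R_\lambda(T)\le(1+\lambda)T$, we may assume $m_0>1$. Then $t_0<T$, and (3) gives $t_0^2F(T)\le T$. Consequently $N\le T$ and
$$
t_0\le N\sqrt{T/F(T)}\le T/m_0. \tag{10}
$$
The complement of $\mathcal G$ contributes at most $C$ to the expected regret.

**1. Three sources of regret.** The opening costs at most $(1+\lambda)\mathbb E\tau\le Ct_0\le CT/m_0$, by (4) and (10). In later rounds, the greedy rule gives
$$
U_*-U_{A_t}\le\big(W_{A_t}(M_{A_t}(t))-U_{A_t}\big)_++\big(U_*-W_*(M_*(t))\big)_+ . \tag{11}
$$

**2. Overestimation of the selected arm.** By (8) and concavity, $\ell(M_a(t)+1)\ge K_a(t)^2F(T)/(4T)$. Each value of $K_a(t)$ occurs in at most one round with $A_t=a$. By (5) and (10), the first terms in (11) sum on $\mathcal G$ to at most
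$$
N\beta\Big(1+2\sqrt{\ell T/F(T)}\sum_{k\le T}\frac1k\Big)\le C\ell^2\,T/m_0 .
$$

**3. Optimism forces selections.** We claim that on $\mathcal G$, for $t\le T$,
$$
M_*(t)\ge m-1\quad\Longrightarrow\quad K_*(t)\ge\frac{t_0}{N}\cdot\frac{O_m}{36\beta}. \tag{12}
$$
Suppose $O_m=r\epsilon>0$ is attained on $j,\dots,j+r-1$. Let $t_1$ be the last round with $M_*(t_1)<j$, and let $t_2\le t$ be the first round with $M_*(t_2)\ge j+r$.

In each round strictly between $t_1$ and $t_2$, the selected arm has index at least $U_*+\epsilon$. By (5), it has at most $k=\beta^2/\epsilon^2$ labels. Here $k\ge\ell$, because $\epsilon\le1+\lambda$.

Define $w$ by $wF(w)=8k$. By (8), an arm with at most $k$ labels has been selected at most $w$ times before. Each arm therefore accounts for at most $w+1$ of these rounds, and $t_2-t_1\le3Nw$.

By (3), $w\ge t_0\sqrt{8k}$, so $F(w)=8k/w\le3\beta/(\epsilon t_0)$. Now (6) and concavity give
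$$
r\le2K_*(t)F(3Nw)+\ell\le\frac{18N\beta K_*(t)}{\epsilon t_0}+\frac r2 ,
$$
which proves (12).

**4. Time spent at each label count.** For $m=1,2,4,\dots$ up to $T$, let $T_m$ count the rounds $t\in(\tau,T]$ with $m\le M_*(t)+1<2m$. These rounds are consecutive. The second terms in (11) sum to at most $\sum_mD_mT_m$.

Let $n_0$ count the rounds $u\le\tau$ with $I_u=a^*$, and put
$$
\chi_m=\max\{Nn_0/t_0,\ O_m/(36\beta)\}.
$$
By (12), $K_*\ge\chi_mt_0/N$ in the first of the $T_m$ rounds. Applying (7) to the first and the last of them gives $\chi_mt_0F(T_m)/N\le6\ell m$. Since $F(T_m)\ge T_mF(T)/T$, on $\mathcal G$ we have
$$
T_m\le T\min\Big\{1,\ \frac{6\ell m}{m_0\chi_m}\Big\}. \tag{13}
$$

**5. Averaging.** For an integer $n\ge0$, the $(n+1)$th occurrence of $a^*$ in $(I_u)$ has expected position $N(n+1)$ and is independent of $\tau$. By (4), $\mathbb P(n_0\le n)\le N(n+1)/t_0$. Since $N/t_0\le1/m_0$, it follows that $\mathbb P(Nn_0/t_0\le x)\le2x$ for $x\ge1/m_0$.

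The variable $n_0$ is independent of the tapes. For such $x$, Lemma A.2 therefore gives
$$
\mathbb E\big[D_m\mathbf 1\{\chi_m\le x\}\big]\le C\ell^3\min\{1,x\}\max\{1,x\}^{2p}m^{-1/2-p}\le C\ell^3(x/m)^{1/2+p},
$$
where we used $2p\le1/2+p\le1$. Apply the inequality $\min\{1,v\}\le1/T+\int_{1/T}^1\mathbf 1\{v\ge z\}\,dz$ to (13). This yields
$$
\mathbb E[D_mT_m\mathbf 1_{\mathcal G}]\le C+C\ell^3T\int_{1/T}^1\Big(\frac{6\ell}{m_0z}\Big)^{1/2+p}dz\le C\ell^5\,Tm_0^{-1/2-p}.
$$
There are at most $\ell$ values of $m$. Adding Steps 1 and 2 proves all three upper bounds. ∎

### A.3 Proof of Lemma A.2

The case $p=0$ follows from (5). We treat the other two cases together.

**1. Brownian approximation.** We use Theorem 4 of Komlós et al. (1975). It couples IID uniform variables, with empirical distribution functions $E_i$, to a Kiefer process $\mathcal K$ so that, with absolute constants,
$$
\mathbb P\Big(\max_{i\le T}\sup_x\big|i(E_i(x)-x)-\mathcal K(x,i)\big|>(C\log T+z)\log T\Big)\le Ce^{-cz}.
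$$
Generate each outcome by partitioning $[0,1]$ into eight intervals. With probability $1-CT^{-2}$, the centered outcome counts are then within $C\ell^2$ of a Brownian motion with the same covariance.

On the Hoeffding event of Lemma A.1, the last product in (9) is $O(\ell)$. Thus, up to an error $O(\ell)$, the quantity $i(W_*(i)-U_*)$ equals:

- $\Sigma_i[\xi]$, if $\lambda=0$;
- $\min\{\Sigma_i[\xi+\lambda\zeta],\ \Sigma_i[\xi-\lambda\zeta]\}$, if $\lambda>0$ and $g_*=0$;
- $\Sigma_i[\xi-\lambda\operatorname{sgn}(\mu_{*,0}-\mu_{*,1})\zeta]$, if $\lambda>0$ and $g_*>0$.

In the last case, the estimated difference has the correct sign for $i\ge C\ell$, and both sides are $O(\ell)$ for smaller $i$.

Hence there are a standard planar Brownian motion $B$, a constant $C_1\ge1$ and an event $\mathcal B$ of probability $1-CT^{-2}$ on which
$$
|i(W_*(i)-U_*)-\sigma f(B_i)|\le C_1\ell^2\qquad(1\le i\le T), \tag{14}
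$$
$$
|f(B_t)-f(B_{t'})|\le C_1\sqrt{\ell\max\{1,|t-t'|\}}\qquad(0\le t,t'\le T). \tag{15}
$$
Here $f(x)=\min\{\langle v_+,x\rangle,\langle v_-,x\rangle\}$, where $v_\pm$ are nonzero vectors at angle $\alpha$, equal if $\alpha=0$. For $\lambda>0$ we take $\sigma=1$. For $\lambda=0$ we take $\alpha=0$, $f(x)=x_1$ and $\sigma=\sqrt{\rho_*(1-\rho_*)}$, so that all constants are universal. Inequality (15) follows from Gaussian tails at integer times and the reflection principle on unit intervals.

Shifting the tape by one entry changes the sums by $O(1)$. We may therefore take $B$ independent of the first entry.

**2. Moving barriers.** Let planar Brownian motion start at a fixed point inside a wedge of opening $\omega\in(0,2\pi)$. The probability that it stays inside until time $t$ is asymptotic to a positive multiple of $t^{-\pi/(2\omega)}$ (Spitzer, 1958; Bañuelos and Smits, 1997).

The set $\{f<h\}$ is a wedge of opening $\pi+\alpha$. By scaling, the following holds with $\phi=0$, for $h\ge1$ and $0<m\le T$:
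$$
\mathbb P\big(f(B_t)<h+\phi(t)\text{ for all }t\le m\big)\asymp\min\{1,h^2/m\}^p. \tag{16}
$$

We claim that (16) holds for every absolutely continuous $\phi$ with $\phi(0)=0$ and $\int_0^m\phi'^2\le C/\ell$. Choose $v$ with $\langle v_\pm,v\rangle=1$. Then $f(B_t)-\phi(t)=f(B_t-\phi(t)v)$.

Let $q_0$ and $q_\phi$ be the probabilities without and with $\phi$. The Cameron–Martin density of either shift $\pm\phi v$ has $L^\ell$ norm $\exp\big(\frac{\ell-1}2|v|^2\int_0^m\phi'^2\big)\le C$. Hölder's inequality gives $q_\phi\le Cq_0^{1-1/\ell}$ and $q_0\le Cq_\phi^{1-1/\ell}$. Since $q_0\ge cT^{-1/2}$, these imply $q_\phi\asymp q_0$.

**3. Crossing a barrier creates optimism.** Assume $\sigma>0$ and put
$$
h=128C_1^2\ell^2y/\sigma,\qquad \psi(t)=h\max\Big\{1,\Big(\frac t{\ell h^2}\Big)^{1/3}\Big\}.
$$
Then $\int_0^\infty\psi'^2=1/(3\ell)$, and $\psi(t)^3\ge ht/\ell$ for all $t$.

Suppose $\mathcal B$ holds and $z=f(B_t)\ge\psi(t)$ for some $t\le m/4$. By (15), $t>1$ and $z^2\le C_1^2\ell t$. So $b=z^2/(4C_1^2\ell)$ lies in $[4\ell,t/4]$.

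The interval $[t,t+b]$ contains at least $b/2\ge2\ell$ integers, all in $[1,m-2]$. For each such $i$, (15) gives $f(B_i)\ge z/2$, and then (14) gives $W_*(i)-U_*\ge\sigma z/(8t)$. Therefore
$$
O_m\ge\frac{\sigma z^3}{64C_1^2\ell t}\ge\frac{\sigma h}{64C_1^2\ell^2}=2y .
$$
Applying (16) with $\phi=\psi-h$, we obtain $\mathbb P(\mathcal B,\ O_m\le y)\le C\ell^2(y/\sigma)^{2p}m^{-p}$.

**4. Including the deficit.** On $\mathcal B$, (14) and (15) give $D_m\le C(\sigma\sqrt{\ell/m}+\ell^2/m)$. Hence
$$
\mathbb E\big[D_m\mathbf 1\{O_m\le y\}\big]\le C\ell^{5/2}\sigma^{1-2p}y^{2p}m^{-1/2-p}+C\ell^2/m+CT^{-2},
$$
where the first term is absent if $\sigma=0$. Since $\sigma\le1$ and $p\le1/2$, the lemma follows. ∎

## B Lower Bound Proofs

### B.1 Selection by Accuracy (Theorem 5.1)

Let $\rho_1=1$ and $\rho_a=1-\Delta$ for $a\ge2$. If $t_0>T/18$, take $\Delta=1$. By (4), the opening alone costs $cT$. Otherwise take $\Delta=1/(300m_0)$, and put $b=\lceil8t_0\rceil\le T/2$ and $b_j=2^jb$.

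**1. Arm 1 has a small share of the labels.** Let $\Gamma(t)$ count the rounds $u$ with $u+L_u\le t$. Let $J(t)$ count those among them with $u\le b$ and $I_u=1$. Then $\Gamma(t)$ is a sum of independent indicators with mean in $[tF(t)/2,\,tF(t)]$, and $\mathbb EJ(t)\le bF(t)/N$.

By (3), $b_jF(b_j)\ge8\cdot2^j$. Chebyshev's and Markov's inequalities give
$$
\mathbb P\big(\Gamma(b_j)<\tfrac14b_jF(b_j)\big)\le2^{-j},\qquad
\mathbb P\big(2NJ(b_{j+1})>\tfrac14b_jF(b_j)\big)\le16\cdot2^{-j}.
$$
Summing over $j\ge9$ shows that $2NJ(t)\le\Gamma(t)$ for all $t\ge b_9$, except with probability at most $1/8$. Each of the events $\tau>b$, $J(T)>72m_0$ and $\Gamma(b_9)>C_2$ also has probability at most $1/8$, for a universal $C_2$.

Given delays with $\Gamma(b_9)\le C_2$, require $I_u\ne1$ for all rounds counted by $\Gamma(b_9)$. This has conditional probability at least $2^{-C_2}$. It leaves the other $I_u$ unaffected and can only decrease $J$. So, with probability at least $2^{-C_2-1}$,
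$$
\tau\le b,\qquad J(T)\le72m_0,\qquad 2NJ(t)\le\Gamma(t)\ \text{ for all }t. \tag{17}
$$

**2. The competitors rarely err.** All competitors have the same accuracy, so we may let them read correctness from one shared tape. Let $e_k$ count the errors among its first $k$ entries. The averages $e_k/k$ form a reverse martingale with mean $\Delta$. By the maximal inequality, $e_k<2\Delta k$ for all $k\ge1$ with probability at least $1/2$. This event is independent of (17).

**3. Arm 1 is never selected again.** Assume both events. Consider a round $t\in(\tau,T]$, and suppose arm 1 has not been selected since the opening. Let it have $i$ labels, and let the competitors have $k$ in total. By (17), $k\ge\max\{1,(2N-1)i\}$ and $i+2\le74m_0$. Hence $e_k(i+2)+(N-1)i<k$, or equivalently
$$
\frac{e_k+N-1}{k+2(N-1)}<\frac1{i+2}.
$$
The left side is a weighted average of the competitors' posterior mean error rates. The right side is that of arm 1. So arm 1 is not selected. By induction, the expected regret is at least $c\Delta T\ge cT/m_0$. ∎

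### B.2 Constant Delays (Theorem 5.2)

Let $L_t=d-1$, so the opening has $d$ rounds. If $d\ge T^{2/3}/4$, accuracies 1 and 0 give the claim. Otherwise take accuracies $1/2$ and $1/2-\Delta$, with $\Delta=1/(20\sqrt d)$. We use a trap of the kind studied by Banihashem et al. (2023), built from three independent events:

1. The opening selects arm 1 at least $d/4$ times and arm 2 at least $\lfloor d/4\rfloor$ times.
2. $W_1(i)<1/2-2\Delta$ for all $i\in[d/4,2d]$.
3. $W_2(j)\ge1/2-2\Delta$ for all $j\ge\lfloor d/4\rfloor$.

The third event holds if $V_j=\Sigma_j[\xi]+j\Delta\ge0$ on that range, where the sum is over tape 2. The walk $V_j$ has positive drift. Thus all three events have positive probability for each $d$.

Their probabilities also stay bounded below as $d\to\infty$. For the first two, this follows from the law of large numbers and Donsker's theorem. For the third, the central limit theorem gives $V_{\lfloor d/4\rfloor}\ge1/\Delta$ with probability bounded below. By Hoeffding's lemma, $e^{-8\Delta V_j}$ is a supermartingale, so the walk then becomes negative with probability at most $e^{-8}$.

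In round $2d$ all opening labels are available, and arm 1 has been selected fewer than $2d$ times. On the three events it is never selected again. The expected regret is at least $c(T-2d)/\sqrt d\ge cT^{2/3}$. ∎

### B.3 Selection with Fairness (Theorem 5.3(c))

**1. The instance.** Each competitor flips the optimal arm's prediction independently with probability $\delta<1/2$. Its utility is $U_*-\Delta>1/2$, where $\Delta=\delta(2U_*-1)$. Its outcome probabilities are bounded below uniformly in $\delta$.

If $t_0>T\ell^{-17}$, take $\delta=1/4$. By (4), the opening costs $cT\ell^{-17}$, which suffices. Otherwise put
$$
n=\lceil8\ell^5t_0\rceil,\qquad t_1=\lceil\ell^{16}t_0\rceil,\qquad m=3nF(T),\qquad\Delta=(\ell m)^{-1/2}.
$$
For large $T$ we have $n,t_1\le T/3$ and $\ell^5\le m\le C\ell^5m_0$, and this $\Delta$ corresponds to some $\delta<1/2$.

**2. A competitor is estimated accurately.** On $\mathcal G$, suppose $t_1<t\le T$ and $K_*(t)=n$. Write $i=M_*(t)$. Since $nF(t)\ge nF(n)\ge8\ell^5$, inequalities (6) and (8) give
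$$
\ell^5\le i\le3nF(t)\le m .
$$
Some competitor has been selected at least $t/(2N)$ times. By (8) and (5), its index is at least $U_*-\Delta-C\ell/\sqrt{tF(t)}$. By (3), $\sqrt{tF(t)}\ge\ell^8$ and $\sqrt{tF(t)}\ge t_0F(t)\ge i/(27\ell^5)$. That competitor's index is therefore at least
$$
u(i):=U_*-\Delta-C_3\min\{\ell^{-7},\ \ell^6/i\} \tag{18}
$$
for a constant $C_3$.

**3. Three independent events.**

*A short opening.* Let $b=\lceil t_0/(4\ell^{16})\rceil\le t_0$. Let $\mathcal E_1$ be the event that some round $j\le b$ has $I_j=a^*$ and $j+L_j\le b$, while every other round up to $b$ has delay at least $t_1$. By (3), $(b-1)F(t_1)\le1/2$. Hence
$$
\mathbb P(\mathcal E_1)=\frac1N(1-F(t_1))^{b-1}\sum_{j\le b}F(j)\ge\frac{(b/t_0)^2}{4N}\ge c\ell^{-32}.
$$

*A steady competitor.* Fix a competitor $a$. Let $\mathcal E_2$ be the event that $W_a(j)>1/3-\lambda/6$ for all $j\ge0$. We show that $\mathbb P(\mathcal E_2)\ge c$.

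For a constant $k$, prescribe that its tape begins with $\lfloor\pi_sk\rfloor$ pairs of entries from each subgroup $s$. Each pair is a correct prediction 1 followed by a correct prediction 0. This prefix has probability bounded below, and along it the index is at least $1/2-\lambda/6$.

Fix $\eta>0$ and take $k$ large. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the outcome counts of the next $j$ entries are within $\eta(k+j)$ of their means for all $j$. The posterior means are then within $O(\eta+1/k)$ of
$$
w\,(1,\tfrac12,\tfrac12)+(1-w)(\rho_a,\mu_{a,0},\mu_{a,1}),\qquad w=\frac{2k}{2k+j}.
$$
This point has utility $w+(1-w)U_a>1/2$. Choosing $\eta$ small and $k$ large proves the claim.

*A pessimistic optimal arm.* Let $\mathcal E_3$ be the event that the first entry of the optimal tape is an error and that $W_*(i)<u(i)$ for all $\ell^5\le i\le m$. Here $\sigma>0$ is fixed, so we absorb it into $f$. By (14), the second requirement holds on $\mathcal B$ if $f(B_t)<1+\phi(t)$ for all $t\le m$, where
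$$
\phi(t)=-\Delta t-C_3\min\{t\ell^{-7},\ell^6\}-2C_1\min\{t\ell^{-3},\ell^2\}.
$$
For each of the three terms, the squared derivative integrates to $O(1/\ell)$ over $[0,m]$. Since $B$ is independent of the first entry, (16) gives $\mathbb P(\mathcal E_3)\ge cm^{-p}-CT^{-2}$.

**4. Combining the events.** Assume $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\mathcal G$. The opening selects $a^*$ at most $b<n$ times and ends with an error of $a^*$. Its index is then $1/3-\lambda/6$, and none of its other opening labels is available through round $t_1$. By $\mathcal E_2$, it is not selected in rounds $(\tau,t_1]$.

If $K_*$ later reaches $n$, then (18) and $\mathcal E_3$ rule out any further selection. The regret is thus at least $\Delta(T-n)$, and
$$
\mathbb E[R_\lambda(T)]\ge\frac{\Delta T}2\big(c\ell^{-32}m^{-p}-CT^{-2}\big)\ge c\,\ell^{-38}\,Tm_0^{-1/2-p}.\qquad\blacksquare
$$

### B.4 Immediate Fairness Updates (Theorem 5.4)

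Let $\pi_1=\min\{\lambda,1\}/2$. Let $Y=0$ in subgroup 0, and let $\mathbb P(Y=1\mid S=1)=1/12$. Arm 1 always predicts 0, and arm 2 predicts $Y$ perfectly. Then $U_1=1-\pi_1/12$ exceeds $U_2=1-\lambda/12$.

With positive probability, arm 1 is selected in round 1 and errs. Until it is selected again, its index is at most $1/2-\lambda/6$, whether or not the label has arrived.

Arm 2 never errs, so its accuracy estimate is always at least $1/2$. It is selected in round 2, and in round 3 with probability at least $1/2$. After that, it is selected as long as its estimated gap is below $1/6$.

Let the $2k$ cases starting in round 2 have $Y=0$ and alternate between the subgroups. From the second of these cases on, arm 2's estimated gap is at most $1/12$ throughout this prefix. For a large constant $k$, the strong law of large numbers shows that both of its subgroup estimates afterwards stay in $(0,1/6)$ forever, with probability at least $1/2$.

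Arm 1 is therefore selected only once, with probability bounded below independently of $T$ and of the delay law. On this event the regret is $(U_1-U_2)(T-1)$. ∎
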